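\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{infthm}{Informal Statement of Theorem 1}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{What learning rate and weight decay schedules\\ can make momentum SGD compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the approximate controllability problem for stochastic gradient descent with fixed momentum, whose learning rate and weight decay toward the initial point follow a predetermined schedule. On any compact family of $C^2$ objectives, schedules can approximate a continuous assignment of final weights to objectives if and only if it stays in the subspace generated by gradients, treats decoupled variables separately, and commutes with rotations and rescalings. This holds for unbiased noise of polynomially bounded variance and for any cap on the learning rate, provided the weight decay may exceed $2(1-\mu)$, where $\mu\in(0,1)$ is the momentum. As an application, we obtain one schedule, independent of the objective, the dimension and the noise, that globally minimizes every real-analytic objective which attains its infimum and whose first three derivatives grow polynomially. Convergence is almost sure along a fixed subsequence of iterations, from almost every initial point. These are existence results, and we give no bound on the length of the schedules.
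\end{abstract}

\section{Introduction}
Training a model amounts to minimizing a function $f:\R^d\to\R$, usually an average of sample losses, using only noisy gradients. We study stochastic gradient descent (SGD) with momentum and weight decay,
\begin{equation}
v_{k+1}=\mu v_k-\eta_k g_k-\lambda_k(x_k-z),\qquad x_{k+1}=x_k+v_{k+1},\qquad x_0=z,\quad v_0=0,
\label{eq:sgd}
\end{equation}
where $g_k$ is an unbiased estimate of $\nabla f(x_k)$. The decay term pulls toward the initial point $z$, as in~\cite{l2sp}. For $z=0$ it is ordinary weight decay. The momentum $\mu$ is constant. A \emph{schedule} is a deterministic sequence $(\eta_k,\lambda_k)$ chosen before the run.

Li, Tai and E~\cite{lte} formulated the choice of hyper-parameters as an optimal control problem whose cost is the final loss. They solved the learning rate problem for a one-dimensional quadratic and asked how to treat general objectives. Their aim was an algorithm that works across models and datasets without retuning, and they proposed feedback rules based on local quadratic fits. Behind this program lies a question of controllability. Given a family of objectives and a desired end point for each, is there \emph{one} schedule that delivers them all? For quadratics this is a matter of polynomial approximation. For general objectives we know of no published answer.

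In this work we give the answer for every compact family of $C^2$ objectives and every continuous choice of end points. We assume polynomially bounded noise variance and a weight decay cap above $2(1-\mu)$. The iteration~\eqref{eq:sgd} has a few evident symmetries, and we prove that they are its only limitations (Thm.~1). In particular, on families of objectives that do not decouple and whose gradients generate the whole space, a schedule can reproduce the continuous outputs of methods that use Hessians or loss values, such as Newton's method.

We then return to the control problem of~\cite{lte}. We show that a single infinite schedule converges along a fixed subsequence to a global minimizer, for every analytic objective that attains its infimum and has polynomially growing derivatives, and for almost every initial point (Thm.~2). No convexity or genericity is required of the objective, and the noise may be degenerate or absent. Our results describe what schedules can express. They do not provide efficient algorithms.

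\paragraph{\bf Notation.}
Unless $z$ is displayed, we translate so that $z=0$ and $f(0)=0$. Let $\mathcal{O}_d$ be the space of such $f\in C^2(\R^d)$, with locally uniform convergence of derivatives up to order two. The space of objectives is the disjoint union $\mathcal{O}=\bigsqcup_{d\ge1}\mathcal{O}_d$, with a compatible metric. For a subspace $E$, we write $P_E$ for the orthogonal projection onto $E$ and $f_E$ for the restriction of $f$ to $E$. We regard $f_E$ as an objective by choosing an orthonormal basis of $E$.

\section{Reachable Rules}
Throughout the paper we fix
\[
\mu\in(0,1),\qquad \eta>0,\qquad \Lambda>2(1-\mu),
\]
and require $\eta_k\in[0,\eta]$ and $\lambda_k\in[0,\Lambda]$. For instance, one may take $\mu=0.9$, $\Lambda=1/4$ and $\eta$ arbitrarily small. We say that the noise has \emph{level} $K$ if, with $\mathcal{F}_k$ denoting the history before $g_k$ is drawn,
\[
\E[g_k\mid\mathcal{F}_k]=\nabla f(x_k),\qquad
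\E\big[|g_k-\nabla f(x_k)|^2\mid\mathcal{F}_k\big]\le K(1+|x_k-z|)^K .
\]
Exact gradients are included.

\begin{definition}
Let $\K\subset\mathcal{O}$ be compact. A \emph{rule} on $\K$ is a continuous map $\Psi$ that assigns to each $f\in\K$ a point of its domain. It is \emph{reachable} if for all $K,\varepsilon>0$ there is a schedule of some length $N$ such that
\[
\Prob\big(|x_N-\Psi(f)|>\varepsilon\big)\le\varepsilon
\]
for every $f\in\K$ and every noise of level $K$.
\end{definition}

There are three obstructions to reachability, and all are visible with exact gradients.

First, let $V(f)$ be the smallest linear subspace $V$ with $\nabla f(V)\subset V$. This is a nonlinear Krylov space, and the iterates never leave it.

Second, $f$ may decouple. A \emph{component} of $f$ is a minimal nonzero subspace $E\subset V(f)$ that is invariant under $\nabla^2f(x)$ for all $x\in V(f)$. The space $V(f)$ is an orthogonal sum of components, and~\eqref{eq:sgd} runs independently on each of them (Lemma~\ref{lem:split}). We call $f$ \emph{irreducible} if its whole domain is a component.

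Third, let $h,h'$ be objectives. A \emph{similarity} from $h$ to $h'$ is a linear bijection $B$ such that, for some $c>0$,
\[
B^TB=c^2I\qquad\text{and}\qquad h'(Bx)=c^2h(x)\ \text{ for all }x.
\]
It maps the iterates for $h$ to the iterates for $h'$.

\begin{definition}
A rule $\Psi$ on $\K$ is \emph{consistent} if $\Psi(f)\in V(f)$ for all $f\in\K$, and
\[
P_{E'}\Psi(f')=B\,P_E\Psi(f)
\]
whenever $E,E'$ are components of $f,f'\in\K$ and $B$ is a similarity from $f_E$ to $f'_{E'}$.
\end{definition}

\begin{infthm}
On any compact family of $C^2$ objectives, a rule is reachable if and only if it is consistent. The answer is the same for exact and for noisy gradients.
\end{infthm}

The formal statement and proof are in App.~\ref{app:main}. The proof passes through \emph{programs}, by which we mean finite expressions built from $0$ using linear combinations with constant coefficients and the operation $R\mapsto\nabla f(R)$. Programs are the fixed-step first-order methods with unlimited memory. They include Nesterov's method, iterate averaging and all explicit Runge--Kutta schemes.

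We first show that~\eqref{eq:sgd} can approximate every program, although it updates only two vectors and its coefficients have fixed signs. We then prove a Stone--Weierstrass theorem: programs are dense among consistent rules. The difficulty there is that a program can neither take an inner product nor multiply a vector by a computed scalar. We recover the necessary scalars from commutators of Hessians.

\section{The Reachable Set in Examples}
\subsection{A Solvable Case}
Let $f(x)=\langle g,x\rangle+\frac12x^TAx$. Its components are the lines spanned by the nonzero projections of $g$ onto the eigenspaces of $A$. Two such lines are similar exactly when their eigenvalues agree, and the similarity matches the two projections of the gradients at $0$. On a compact family of quadratics, the reachable rules are therefore the continuous maps
\[
\Psi(f)=q(A)g,
\]
where $q:\R\to\R$ is common to the family. We recover the familiar description of first-order methods as spectral filters.

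\subsection{Irreducible Objectives}
If all members of $\K$ are irreducible, consistency just means commuting with similarities. The output of finitely many Newton steps has this property. So does the output of gradient descent with the feedback step size $(f(x)-\inf f)/|\nabla f(x)|^2$. On any such $\K$ where these outputs are defined and continuous, a predetermined schedule reproduces them to any accuracy.

The only similarity from an irreducible objective to itself is the identity, by Lemma~\ref{lem:split}(i) and (iii). Hence, if in addition no two members of $\K$ are similar, \emph{every} rule is reachable. As an example, fix a diagonal matrix $A$ with distinct positive entries and a vector $u$ with no zero entry. Consider the strongly convex functions
\[
f_g(x)=\langle g,x\rangle+\tfrac12x^TAx+\langle u,x\rangle^4,
\]
where $g$ ranges over a compact subset of $(0,\infty)^d$. The space $V(f_g)$ contains $g$ and is $A$-invariant, so it equals $\R^d$. The matrices $A$ and $uu^T$ have no common nontrivial invariant subspace, so $f_g$ is irreducible. A similarity between two members commutes with $A$ and is thus diagonal. The quartic term forces it to be $\pm I$, and positivity of $g$ excludes $-I$.

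Without the quartic term, schedules reach only diagonal linear maps of $g$. With it, they reach all continuous maps of $g$.

\section{Hyper-parameter Control for General Objectives}
\subsection{One Schedule for Global Minimization}
Call $f$ \emph{admissible} if it is $C^3$, bounded below, and its derivatives up to order three grow at most polynomially. Put $f^z=f(z+\cdot)-f(z)$ and $V_z=V(f^z)$.

\begin{thmtwo}
There are an infinite schedule and times $N_1<N_2<\cdots$, depending only on $\mu,\eta,\Lambda$, such that the following hold in every dimension, for every admissible $f$ and every noise of finite level.
\begin{enumerate}[(i)]
\item If $f$ is real-analytic and attains its infimum, then for Lebesgue-almost every $z$, the sequence $x_{N_j}$ converges almost surely to a nonrandom global minimizer of $f$.
\item For every $z$ there is a nonrandom set of indices $j$ of density one along which $f(x_{N_j})\to\inf_{z+V_z}f$ almost surely.
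\item If all minimizing sequences of $f$ on $z+V_z$ converge to a point $x^*$, then $x_{N_j}\to x^*$ almost surely.
\end{enumerate}
Moreover, $v_{N_j}\to0$ almost surely.
\end{thmtwo}

The proof is in App.~\ref{app:global}. The value in (ii) is the best possible, because exact gradients keep the iterates in $z+V_z$. Part (i) covers mini-batch training of any feed-forward network with tanh, softplus or GELU activations, square or cross-entropy loss, and a positive $\ell_2$ penalty. Width, depth and data are unrestricted. The tanh network C0 of~\cite{lte} is an instance.

\subsection{A Prescribed Horizon}
In~\cite{lte} the horizon $N$ is given, and the optimal loss for the quadratic model is of order $1/N$. Following Thm.~2 by a decay proportional to $1/k$ nearly attains this order in the non-convex case.

\begin{corollary}
\label{cor:rate}
Let $\omega_N\to\infty$ arbitrarily slowly. For each $N$ there is a schedule of length $N$, independent of the problem, with the following property. If $f$, $z$ and the noise are as in Thm.~2(i), and $\nabla^2f$ is positive definite at the global minimizers, then
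\[
f(x_N)-\min f=O(\omega_N/N)\quad\text{in probability as }N\to\infty.
\]
\end{corollary}

The horizon at which this rate sets in depends on the problem, and we do not bound it.

\begin{remark}
Neither weight decay nor momentum can be dropped from Thm.~2. Take exact gradients, $f(x)=x/(1+x^2)$ and any $z>1$. Then $f>0$ and $f'<0$ on $[z,\infty)$, while $\min f=-1/2$. If $\lambda_k\equiv0$, then $x_k\ge z$ for all $k$, even with arbitrary nonnegative learning rate and momentum sequences. The same is true if $\mu=0$ and $\lambda_k\le1$.
\end{remark}

\begin{remark}
Passing to a subsequence is also necessary. Let $d=1$ and $f'(z)\ne0$, with exact gradients. A schedule satisfying (ii) must visit every open interval. Otherwise we could insert a deeper well in an unvisited interval without changing the iterates.
\end{remark}

\section{Related Work}
The control formulation comes from~\cite{lte}. Bordelon and Mori~\cite{bm} study optimal learning rate and momentum schedules for a random feature model. Altschuler and Parrilo~\cite{ap} show that a predetermined step size sequence accelerates gradient descent on convex problems. These works concern speed on restricted classes, whereas we determine which outputs are possible. Programs are the fixed-step methods of~\cite{dt}, and their exact limited-memory forms are studied in~\cite{vggt}. Our simulation is approximate and uses many extra steps, which lets it handle every program.

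Classical global convergence results for gradient methods inject isotropic noise and anneal it~\cite{gh,gm}. The noise of SGD is not a substitute in general. Azizian et al.~\cite{aimm} show that its long-run distribution concentrates on the minimizers of a noise-dependent energy, which need not minimize $f$. Ozgul et al.~\cite{oz} show that learning rate decay can give exponential speedups on certain non-convex problems. Thm.~2 has no comparable complexity bound, but it needs no assumption on the shape of the noise.

Steering a family of systems by one input is the subject of ensemble control~\cite{lk,abs}. The closest structural analogue of Thm.~1 that we know is the characterization of B-series by affine equivariance~\cite{mmmv}. That result concerns Taylor expansions of integrators, while ours is a uniform approximation theorem on an arbitrary compact family.

Several ideas in the proofs are borrowed. Lemma~\ref{lem:translate} adapts the technique of computing and then uncomputing in occupied registers, from Ben-Or and Cleve~\cite{bc} and catalytic computation~\cite{cat}. The density argument uses duality in the manner of de Branges~\cite{db}, together with averaging onto the center of a matrix algebra. It is in the spirit of the Stone--Weierstrass theorems for operator fields~\cite{kap,fell}.

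\section{Conclusion and Outlook}
For momentum SGD with scheduled learning rate and weight decay in the ranges fixed above, we have identified all continuous targets that can be reached on a compact family of $C^2$ objectives. One consequence is a problem-independent schedule for global minimization, under the assumptions of Thm.~2. Another concerns implicit bias: to exclude any consistent rule, a theory must restrict the shape or the length of the schedule.

The main open problem is quantitative. Our schedules are long and oscillatory, and they presume exact arithmetic. A cost exponential in $d$ is unavoidable for global minimization~\cite{ny}, but the true price of giving up feedback is unknown. It would also be interesting to find the reachable set when the schedule must vary slowly.

\appendix
\section{Programs and components}
The value $R(f)$ of a program is jointly continuous in $f$ and in the coefficients of $R$. Let $R_0=0,R_1,R_2,\dots$ enumerate the programs with rational coefficients. On a compact family, every program is a uniform limit of these.

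\begin{lemma}
\label{lem:split}
\begin{enumerate}[(i)]
\item $V(f)$ is the set of values $R(f)$ of all programs.
\item For every component $E$, the objective $f_E$ is irreducible and $P_ER(f)=R(f_E)$ for all programs $R$. The space $V(f)$ is an orthogonal sum of components, and for such a sum $f(x)=\sum_Ef_E(P_Ex)$ on $V(f)$.
\item If $B$ is a similarity from $h$ to $h'$, then $R(h')=BR(h)$ for all programs $R$.
\item The irreducible objectives form an open set $\mathcal{I}\subset\mathcal{O}$.
\end{enumerate}
In particular, every program is a consistent rule.
\end{lemma}
\begin{proof}
(i) The values form a subspace stable under $\nabla f$, and by induction they lie in every such subspace.

(ii) Write $V=V(f)$. Differentiating $\nabla f(V)\subset V$ shows that $V$ is invariant under $\nabla^2f(x)$ for $x\in V$. These matrices are symmetric, so $V$ is an orthogonal sum of components. If $E$ is a component, then on $V$ the derivative of $P_E\nabla f$ vanishes in the directions $V\cap E^\perp$. Thus
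\[
P_E\nabla f(x)=\nabla f_E(P_Ex),\qquad x\in V.
\]
Induction gives $P_ER(f)=R(f_E)$, so $V(f_E)=E$. Differentiation gives $\nabla^2f(x)|_E=\nabla^2f_E(P_Ex)$, so $f_E$ is irreducible. Integration gives the formula for $f$.

(iii) Differentiating the definition gives $\nabla h'(Bx)=B\nabla h(x)$. Now use induction.

(iv) If finitely many programs give a basis at $h$, they do so near $h$. Suppose $h_n\to h$ and the Hessians of each $h_n$ share a nonzero proper invariant subspace. A subsequence of these subspaces converges to one for $h$.
\end{proof}

Define the symmetric matrix fields
\[
H_i(f)=\nabla^2f(R_i(f)),\qquad A_0=H_0,\qquad A_i=(H_i-H_0)^2\quad(i\ge1).
\]
The \emph{type} of an irreducible $h$ in dimension $d$ is the sequence $\theta(h)=(d^{-1}\tr A_i(h))_{i\ge0}$. The type of a component $E$ of $f$ is $\theta(f_E)$.

\begin{lemma}
\label{lem:type}
Irreducible objectives $h,h'$ of the same type are similar.
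\end{lemma}
\begin{proof}
By continuity in the coefficients, the normalized trace of $(\nabla^2f(R(f))-\nabla^2f(0))^2$ agrees at $f=h$ and $f=h'$ for every program $R$. Hence
\begin{equation}
\nabla^2h(R(h))=\nabla^2h(0)\quad\Longleftrightarrow\quad\nabla^2h'(R(h'))=\nabla^2h'(0).
\label{eq:type}
\end{equation}
Let $W$ be the subspace of all pairs $(R(h),R(h'))$. It projects onto both domains. It is stable under $(\nabla h,\nabla h')$, and therefore under $(\nabla^2h(x),\nabla^2h'(x'))$ for $(x,x')\in W$. So $W'=\{y:(0,y)\in W\}$ is invariant under all Hessians of $h'$. It is thus zero or the whole domain of $h'$.

In the second case, \eqref{eq:type} shows that $h'$ has constant Hessian. Applying~\eqref{eq:type} again, so does $h$. By irreducibility both are one-dimensional quadratics with nonzero slope at $0$. Their curvatures agree, since both equal $\theta_0$. Multiplication by the ratio of the slopes is then a similarity. The same argument applies with $h$ and $h'$ exchanged.

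In the remaining case $W$ is the graph of a linear bijection $B$, and $\nabla h'(Bx)=B\nabla h(x)$. Differentiating gives $\nabla^2h'(Bx)B=B\nabla^2h(x)$. This identity and its transpose show that $B^TB$ commutes with all Hessians of $h$. Its eigenspaces are invariant, so $B^TB=c^2I$. Finally, $h'(Bx)$ and $c^2h(x)$ have the same gradient and vanish at $0$.
\end{proof}

\section{Simulation of programs by schedules}
\begin{proposition}
\label{prop:sim}
Let $\K$ be compact, $R$ a program, and $K,\varepsilon>0$. Any finite schedule can be extended to a greater length $N$ so that
\[
\Prob\big(|x_N-R(f)|+|v_N|>\varepsilon\big)\le\varepsilon
\]
for every $f\in\K$ and every noise of level $K$.
\end{proposition}

\subsection{A moving frame}
For $p\in\R^2$, $Z=(a,b)\in\R^d\times\R^d$ and $y\in\R^d$, write
\[
p\cdot Z=p_1a+p_2b,\qquad p\otimes y=(p_1y,p_2y),\qquad Jp=(p_2,-p_1).
\]
A \emph{frame} is a pair $p,w\in\R^2$ with $\det(p,w)>0$. Let a frame evolve by
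\begin{equation}
w_{k+1}=\mu w_k-\lambda_kp_k,\qquad p_{k+1}=p_k+w_{k+1},
\label{eq:frame}
\end{equation}
where the subscripts now denote time. The frame is deterministic and does not depend on $f$. Its determinant $D_k=\det(p_k,w_k)$ satisfies $D_{k+1}=\mu D_k$.

Define $Z_k$ by $x_k=p_k\cdot Z_k$ and $v_k=w_k\cdot Z_k$. Since $\langle p_k,Jp_k\rangle=0$ and $\langle w_{k+1},Jp_k\rangle=-D_{k+1}$, the iteration~\eqref{eq:sgd} is equivalent to
\begin{equation}
Z_{k+1}=Z_k+\frac{\eta_k}{D_{k+1}}\,Jp_k\otimes g_k.
\label{eq:Z}
\end{equation}
Steps with $\eta_k=0$ thus move the frame and leave $Z$ unchanged. At any time we may \emph{restart} the bookkeeping with the standard basis as frame, so that $Z=(x,v)$ and $D=1$.

\begin{lemma}
\label{lem:steer}
From any frame, and for any $p^*\in\R^2$, finitely many steps~\eqref{eq:frame} with $\lambda_k\in[0,\Lambda]$ bring $(p,w)$ arbitrarily close to $(p^*,0)$.
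\end{lemma}
\begin{proof}
Let $\Omega$ be the closure of the set of attainable pairs. It is invariant under every allowed step. Put $c=p+\mu w/(1-\mu)$, which is nonzero for a frame. A step with $\lambda=(1-\mu)\kappa$ replaces $c$ by $c-\kappa p$. Here $\kappa$ ranges over $[0,\bar\kappa]$, with $\bar\kappa>2$. Steps with $\lambda=0$ preserve $c$ and drive $(p,w)$ to $(c,0)$.

It follows that $(c,0)\in\Omega$ implies $((1-\kappa)c,0)\in\Omega$. Every real number is a finite product of numbers in $[1-\bar\kappa,1]$, so then $(tc,0)\in\Omega$ for all $t\in\R$.

It remains to attain a frame with $\det(c,p^*)=0$. If this fails initially, take steps with $\lambda=0$. The ratio $\kappa=\det(c,p^*)/\det(p,p^*)$ tends to $1$, so it is eventually allowed. One step with this $\kappa$ gives the required frame.
\end{proof}

\subsection{Computing in two registers}
For $p\in\R^2$ and $s\ge0$, define the \emph{move}
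\[
M_{p,s}(Z)=Z+s\,Jp\otimes\nabla f(p\cdot Z).
\]
Let $\mathcal{S}$ be the closure of the set of finite compositions of moves, under uniform convergence for $f\in\K$ and $Z$ in bounded sets. All these maps are jointly continuous in $(f,Z)$, so $\mathcal{S}$ is closed under composition.

\begin{lemma}
\label{lem:translate}
For every program $R$ and every $q\in\R^2$, the translation $T_{q,R}(Z)=Z+q\otimes R(f)$ belongs to $\mathcal{S}$.
\end{lemma}
\begin{proof}
The programs for which this holds for all $q$ form a vector space. Let $R$ be one of them, and let $q\neq0$. Write $q=Jp$. For $\delta>0$, choose $r\in\R^2$ with $\langle\delta p,r\rangle=1$. Then
\[
T_{-r,R}\circ M_{\delta p,\,1/\delta}\circ T_{r,R}\,(Z)=Z+q\otimes\nabla f\big(R(f)+\delta\,p\cdot Z\big).
\]
The left side lies in $\mathcal{S}$ for each $\delta$. Letting $\delta\to0$ proves the claim for the program $\nabla f(R)$.
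\end{proof}

\subsection*{Proof of Proposition~\ref{prop:sim}}
All estimates below are uniform over $f\in\K$ and over noises of level $K$.

\emph{Step 1: erasing the past.} By induction and Chebyshev's inequality, the states $(x,v)$ at the end of the given schedule form a tight family. Restart the frame and apply Lemma~\ref{lem:steer} with $p^*=0$ and $\eta_k=0$. This makes $(x,v)$ as small in probability as we wish. Restart the frame again, so that $Z$ is equally small and $D_k\le1$ from now on.

\emph{Step 2: implementing a move $M_{p,s}$.} Fix an integer $L\ge s/\eta$ and repeat the following $L$ times. With zero learning rate, steer until $|p_k-p|\le1/L$. Then take one step with $\lambda_k=0$ and $\eta_k=sD_{k+1}/L\le\eta$.

Let $Z^l$ be the value of $Z$ after $l$ repetitions. Condition on the past, with $Z^0$ in a fixed bounded set. The points $Y^l=M_{p,ls/L}(Z^0)$ satisfy $p\cdot Y^l=p\cdot Z^0$, and hence
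\[
Y^{l+1}=Y^l+\frac sL\,Jp\otimes\nabla f(p\cdot Y^l).
\]
Let $\tau$ be the first $l$ with $|Z^l-Y^l|>1$. Before $\tau$, the gradients that are used are taken in a fixed ball. There they are uniformly bounded and Lipschitz, and the noise variance is bounded. By~\eqref{eq:Z}, for $l\le\tau\wedge L$,
\[
|Z^l-Y^l|\le\frac CL\sum_{i<l}|Z^i-Y^i|+\frac CL+|\xi^l|,
\]
where $\xi$ is a martingale stopped at $\tau$ with $\E|\xi^L|^2\le C/L$. The inequalities of Doob and Gronwall give
\[
\E\max_{l\le\tau\wedge L}|Z^l-Y^l|^2\le C'/L.
\]
Thus $\Prob(\tau\le L)\to0$, and $Z^L-M_{p,s}(Z^0)\to0$ in probability as $L\to\infty$. Moves are uniformly continuous on bounded sets, so every finite composition of moves can be implemented in the same sense.

\emph{Step 3: reading the result.} By Lemma~\ref{lem:translate}, choose a finite composition close to $T_{(1,0),R}$ on $\{|Z|\le1\}$. Steps 1 and 2 then make $Z$ arbitrarily close in probability to $(R(f),0)$. Finally, steer $(p,w)$ close to $((1,0),0)$ with zero learning rate. Since $R$ is bounded on $\K$, this makes $(x,v)$ close to $(R(f),0)$. \qed

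\section{Formal statement and proof of Thm.~1}
\label{app:main}
\begin{thmone}
Let $\mu\in(0,1)$, $\eta>0$ and $\Lambda>2(1-\mu)$. For a rule $\Psi$ on a compact set $\K\subset\mathcal{O}$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Psi$ is reachable.
\item With exact gradients, $\Psi$ is a uniform limit on $\K$ of the outputs $x_N$ of finite schedules.
\item $\Psi$ is consistent.
\item $\Psi$ is a uniform limit on $\K$ of programs.
\end{enumerate}
\end{thmone}

\begin{proof}
Clearly (i) implies (ii). With exact gradients $x_N$ is a program, and consistency passes to limits. So (ii) implies (iii) by Lemma~\ref{lem:split}. Proposition~\ref{prop:sim} shows that (iv) implies (i).

It remains to prove that (iii) implies (iv). Only finitely many dimensions occur in $\K$. By the Hahn--Banach and Riesz theorems, it suffices to prove the following. If $\nu$ is a finite Borel measure on $\K$ and $\varphi$ is a bounded Borel vector field with
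\begin{equation}
\int\langle\varphi(f),R(f)\rangle\,\nu(df)=0\quad\text{for all programs }R,
\label{eq:ann}
\end{equation}
then the same identity holds with $\Psi$ in place of $R$.

\emph{Step 1: multipliers.} Let $X$ be the closure of the programs in $L^2(\nu)$, so that $\varphi\perp X$. Let $\mathcal{M}$ be the set of bounded Borel matrix fields $A$ on $\K$ with $AX\subset X$. It is an algebra containing $I$. By dominated convergence, it is closed under bounded pointwise limits. For any program $S$,
\[
H_i(f)S(f)=\lim_{\delta\to0}\delta^{-1}\big[\nabla f(R_i(f)+\delta S(f))-\nabla f(R_i(f))\big],
\]
and the difference quotients are uniformly bounded programs. Hence $H_i\in\mathcal{M}$, and so $A_i\in\mathcal{M}$, for all $i$.

\emph{Step 2: scalars from commutators.} Choose $c_i>0$ with $4\sum_ic_i\sup_\K\|H_i\|^2\le1$, and define
\[
\mathcal{L}_fY=\sum_{i\ge0}c_i\,[H_i(f),[H_i(f),Y]].
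\]
For the Frobenius inner product, $\mathcal{L}_f$ is self-adjoint and $\langle\mathcal{L}_fY,Y\rangle=\sum_ic_i\|[H_i(f),Y]\|_F^2$. Its spectrum therefore lies in $[0,1]$, and its kernel consists of the matrices that commute with every $H_i(f)$. The limits
\[
C_n(f)=\lim_{k\to\infty}(I-\mathcal{L}_f)^kA_n(f),\qquad n\ge0,
\]
exist boundedly and pointwise, so $C_n\in\mathcal{M}$. Each $C_n(f)$ is symmetric, lies in the algebra generated by the $H_i(f)$, and commutes with that algebra. In particular, the $C_n(f)$ commute with one another.

Let $E$ be a component of $f$. The points $R_i(f)$ are dense in $V(f)$, so the eigenspaces of $C_n(f)|_E$ are invariant under $\nabla^2f(x)$ for all $x\in V(f)$. Thus $C_n(f)|_E$ is scalar. All matrices in the iteration preserve $E$, and their commutators have zero trace on $E$. Consequently
\begin{equation}
C_n(f)|_E=\theta_n(f_E)\,I.
\label{eq:central}
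\end{equation}

\emph{Step 3: separating types.} Let $\Theta=\prod_n[-b_n,b_n]$ with $b_n=\sup_\K\|C_n\|$. This is a compact metrizable space. For $\theta\in\Theta$, let $\Pi(f,\theta)$ be the orthogonal projection onto $\bigcap_n\ker(C_n(f)-\theta_nI)$. For fixed $f$, finitely many of these projections are nonzero, and they sum to $I$. They are jointly Borel, because
\[
\Pi(f,\theta)=\lim_{m\to\infty}\lim_{k\to\infty}\exp\Big(-k\sum_{n\le m}(C_n(f)-\theta_nI)^2\Big).
\]

Consider the bounded Borel functions $\chi$ on $\Theta$ for which the field $\sum_\theta\chi(\theta)\Pi(\cdot,\theta)$ lies in $\mathcal{M}$. This class contains the polynomials in finitely many coordinates and is closed under bounded pointwise limits. It therefore contains all bounded Borel functions. In particular,
\[
\Pi(\cdot,\Gamma):=\sum_{\theta\in\Gamma}\Pi(\cdot,\theta)\in\mathcal{M}\qquad\text{for every Borel }\Gamma\subset\Theta.
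\]

Define a finite measure on $\K\times\Theta$ by $\rho(df,d\theta)=\nu(df)\tr\Pi(f,d\theta)$. For a rule $U$, define the bounded function
\[
F_U(f,\theta)=\frac{\langle\varphi(f),\Pi(f,\theta)U(f)\rangle}{\tr\Pi(f,\theta)},
\]
with $0/0=0$. Then
\begin{equation}
\int_{\K\times\Gamma}F_U\,d\rho=\int\langle\varphi(f),\Pi(f,\Gamma)U(f)\rangle\,\nu(df).
\label{eq:lift}
\end{equation}
For $U=R_i$ the right side vanishes for every $\Gamma$, since $\Pi(\cdot,\Gamma)R_i\in X$. Disintegrate $\rho$ over its $\Theta$-marginal $\bar\rho$, writing $\rho(df,d\theta)=\rho_\theta(df)\bar\rho(d\theta)$. For $\bar\rho$-almost every $\theta$ we obtain
\begin{equation}
\int F_R(f,\theta)\,\rho_\theta(df)=0
\label{eq:fibre}
\end{equation}
for all rational programs $R$ simultaneously. By uniform approximation, \eqref{eq:fibre} then holds for all programs.

\emph{Step 4: one program for each type.} Fix such a $\theta$. If some $f_0\in\K$ has a component $E_0$ of type $\theta$, choose a program $R$ with $R(f_0)=\Psi(f_0)$. This is possible because $\Psi(f_0)\in V(f_0)$. If there is no such component, take $R=0$.

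By Lemma~\ref{lem:type}, every component $E$ of type $\theta$, of any $f\in\K$, is similar to $E_0$. Both $\Psi$ and $R$ are consistent, so $P_E(\Psi(f)-R(f))=0$. The vector $\Psi(f)-R(f)$ lies in $V(f)$, and by~\eqref{eq:central} the projection $\Pi(f,\theta)$ annihilates all components of other types. Hence
\[
\Pi(f,\theta)\big(\Psi(f)-R(f)\big)=0\qquad\text{for every }f\in\K.
\]
Thus $F_\Psi(\cdot,\theta)=F_R(\cdot,\theta)$, and~\eqref{eq:fibre} holds for $\Psi$. Integrate over $\theta$ and apply~\eqref{eq:lift} with $\Gamma=\Theta$. This gives~\eqref{eq:ann} for $\Psi$.
\end{proof}

\section{Proofs of Thm.~2 and Corollary~\ref{cor:rate}}
\label{app:global}
\subsection{The gradient subspace of an analytic objective}
An objective with symmetries may have $V_z\neq\R^d$ for every $z$. The next lemma shows that no values of $f$ are lost.

\begin{lemma}
\label{lem:analytic}
If $f$ is real-analytic on $\R^d$, then $f(z+V_z)=f(\R^d)$ for almost every $z$.
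\end{lemma}
\begin{proof}
Let $r=\max_z\dim V_z$. If $r=0$, then $f$ is constant. Otherwise choose $r$ programs whose values at $f^z$ are independent for some $z$, and let $Q(z)$ be the matrix with these columns. The function $\det Q^TQ$ is analytic and not identically zero, so its zero set is null. Fix $z$ outside this set and any $z'\in\R^d$. Put $z_t=z+t(z'-z)$.

Outside a discrete set of $t$, the matrix $P_t=Q(Q^TQ)^{-1}Q^T(z_t)$ is the orthogonal projection onto $V_{z_t}$. Its entries are bounded quotients of analytic functions of $t$, so they extend analytically to all $t$. By continuity, $P_t$ is always an orthogonal projection, and
\begin{equation}
(I-P_t)\nabla f(z_t+P_tu)=0\qquad\text{for all }t\text{ and }u.
\label{eq:inv}
\end{equation}

Solve the linear equation $\dot u=\dot Pu-P\dot z_t$ on $[0,1]$ with $u_1=0$. Since $P\dot PP=0$, the vector $q=(I-P)u$ satisfies $\dot q=-P\dot Pq$, and so it vanishes. The curve $y_t=z_t+u_t$ then satisfies $P\dot y=P\dot PPu=0$. By~\eqref{eq:inv}, $f(y_t)$ is constant. Hence $f(z')=f(y_1)=f(y_0)$, and $y_0\in z+V_z$.
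\end{proof}

\subsection{Continuous rules that select minimizers}
Let $\B_n$ consist of the objectives in dimension at most $n$ such that $f\ge-n$ and the following holds for every $r$: on the ball of radius $r$, the quantities $|\nabla f|$, $\|\nabla^2f\|$ and the Lipschitz constant of $\nabla^2f$ are at most $n(1+r)^n$. By the Arzel\`a--Ascoli theorem, $\B_n$ is compact. So is
\[
\K_n=\{h\in\B_n:\operatorname{dist}(h,\mathcal{O}\setminus\mathcal{I})\ge1/n\}.
\]
Every admissible objective lies in $\B_n$ for all large $n$. By Lemma~\ref{lem:split}(iv), its restriction to any given component lies in $\K_n$ for all large $n$.

We use two results of \L ojasiewicz~\cite{loj} on an analytic function $h$. Near any point $y^*$ one has $|\nabla h(y)|\ge c|h(y)-h(y^*)|^\beta$ for some $c>0$ and $\beta\in(0,1)$. Also, every bounded gradient flow trajectory converges.

\begin{lemma}
\label{lem:select}
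There are consistent rules $\Psi_{n,m}$ on $\K_n$, for $1\le m\le n^2$, with the following properties. For each admissible irreducible $h$, as $n\to\infty$ and uniformly in $m$:
\begin{enumerate}[(a)]
\item $\Psi_{n,m}(h)$ is a convex combination of points at which $h\le\inf h+o(1)$. For all but at most $n$ values of $m$, it equals one of these points.
\item If $h$ is analytic and attains its infimum, then $\Psi_{n,m}(h)$ converges to a minimizer of $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the flow of $-\nabla h$. It exists for all $t\ge0$, because
\begin{equation}
|\Phi_t(x)-x|^2\le t\,(h(x)-\inf h).
\label{eq:length}
\end{equation}
For $i\ge1$, put $S_i=R_l$, where $2^l$ is the largest power of two dividing $i$. Each rational program thus recurs with bounded gaps. Let $G=|\nabla h(0)|$, which is positive by irreducibility. For $i\le n$, define candidates and scores by
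\[
y_{i,n}=\Phi_n(S_i(h)),\qquad
e_{i,n}=\frac{h(y_{i,n})}{G^2}+\Big(\max_{t\le n}\frac{|\Phi_t(S_i(h))|}{G}-i\Big)_+ ,
\]
and set $u_i=\sqrt n\,(e_{i,n}-\min_{l\le n}e_{l,n})$.

Let $\chi_m(u)$ equal $1$ for $u\le1+(m-1)/n^2$, equal $0$ for $u\ge1+m/n^2$, and be linear in between. Define
\[
\Psi_{n,m}(h)=\sum_{i\le n}\Big(\chi_m(u_i)\prod_{l<i}\big(1-\chi_m(u_l)\big)\Big)\,y_{i,n}.
\]
The weights sum to one, since some $u_i$ is zero. The map is continuous on $\K_n$ by~\eqref{eq:length} and continuous dependence for ODEs. A similarity maps candidates to candidates and preserves scores, so the rule is consistent.

(a) Let $e^*=\inf h/G^2$. All scores are at least $e^*$. Some rational program has an $h$-value as close to $\inf h$ as we wish, and it occurs at an index $i=n-O(1)$ with $i\le n$. By~\eqref{eq:length}, the second term of its score vanishes for large $n$. Hence $\min_le_{l,n}\to e^*$.

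A candidate with positive weight has $u_i<2$, so its $h$-value is $\inf h+o(1)$. The $n^2$ open intervals on which the functions $\chi_m$ decrease are disjoint, so at most $n$ of them contain some $u_i$. For every other $m$, one weight equals $1$.

(b) For fixed $i$, the first term of $e_{i,n}$ is nonincreasing in $n$ and the second is nondecreasing. So $e_{i,n}$ has a limit in $[e^*,\infty]$. We claim that this limit equals $e^*$ for some $i$.

Take a closed ball around a minimizer on which the \L ojasiewicz inequality holds. While the trajectory from $y$ remains in this ball, its length is at most $(h(y)-\min h)^{1-\beta}/(c(1-\beta))$. Trajectories starting close enough to the center therefore stay in the ball. They converge to a critical point, where the inequality forces $h=\min h$. Some rational program has its value in this neighborhood of the center, and it occurs at arbitrarily large indices. This proves the claim.

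Let $i^*$ be the first index with limit $e^*$. The second term of its score is always zero. Its trajectory is therefore bounded and converges to a minimizer $y^*$. Along it, $\Delta=h-\min h$ eventually satisfies $\dot\Delta\le-c^2\Delta^{2\beta}\le-c^2\Delta^2$, with the constants belonging to $y^*$. Thus $e_{i^*,n}-e^*=O(1/n)$, and $u_{i^*}\to0$. For $i<i^*$ we have $u_i\to\infty$. So for large $n$ and all $m$, we get $\Psi_{n,m}(h)=y_{i^*,n}\to y^*$.
\end{proof}

\subsection*{Proof of Theorem 2}
Let $r_n$ bound all the rules $\Psi_{n,m}$ on $\K_n$. Choose $0<\delta_n\le n^{-4}$ so small that every $f\in\B_n$ changes by at most $1/n$ over distances up to $(n+1)\delta_n$, within the ball of radius $nr_n+2$. By Thm.~1, there are programs $R^{n,m}$ within $\delta_n$ of $\Psi_{n,m}$ on $\K_n$. (If $\K_n$ is empty, take $R^{n,m}=0$.)

List the pairs $(n,m)$ lexicographically. For the $j$th pair, extend the schedule built so far by Proposition~\ref{prop:sim}, with family $\B_n$, program $R^{n,m}$, noise level $n$ and accuracy $\delta_n$. Let $N_j$ be the resulting length. This construction depends only on $\mu,\eta,\Lambda$.

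Now fix an admissible $f$, a point $z$ and a noise of finite level, and translate so that $z=0$. Write $V(f)$ as an orthogonal sum of at most $d$ components $E$. For large $n$, we have $f\in\B_n$, each $f_E\in\K_n$, and the noise has level $n$. Lemma~\ref{lem:split} gives $R^{n,m}(f)=\sum_ER^{n,m}(f_E)$. Since $\sum_nn^2\delta_n<\infty$, the Borel--Cantelli lemma shows that almost surely, for all large $j$,
\begin{equation}
\Big|x_{N_j}-\sum_E\Psi_{n,m}(f_E)\Big|+|v_{N_j}|\le(n+1)\delta_n.
\label{eq:track}
\end{equation}
In particular $v_{N_j}\to0$. By the choice of $\delta_n$ and Lemma~\ref{lem:split}(ii),
\[
\Big|f(x_{N_j})-\sum_Ef_E\big(\Psi_{n,m}(f_E)\big)\Big|\le\frac1n,\qquad\text{and}\qquad\inf_{V(f)}f=\sum_E\inf f_E.
\]

For (ii), discard the pairs $(n,m)$ that are exceptional in Lemma~\ref{lem:select}(a) for some $E$. For large $n$ this removes at most $dn$ of the $n^2$ values of $m$. The remaining indices have density one, and along them $f(x_{N_j})\to\inf_{V(f)}f$.

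For (iii), every minimizing sequence of $f_E$ converges to $P_Ex^*$. So do the convex combinations in Lemma~\ref{lem:select}(a), and~\eqref{eq:track} gives $x_{N_j}\to x^*$.

For (i), take $z$ as in Lemma~\ref{lem:analytic}. Then $f$ attains its global minimum on $V(f)$, so each $f_E$ is analytic and attains its infimum. By Lemma~\ref{lem:select}(b) and~\eqref{eq:track}, $x_{N_j}$ converges to a nonrandom sum of minimizers of the $f_E$. This sum is a global minimizer of $f$. \qed

\subsection*{Proof of Corollary~\ref{cor:rate}}
We may assume that $N$ is large and that $\omega=\omega_N\le\log N$. Put $k_0=\lceil\sqrt N\rceil$. Follow the schedule of Thm.~2 up to the last $N_j\le k_0$, and then take $\eta_k=\lambda_k=0$ until time $k_0$. As $N\to\infty$, the state $(x_{k_0},v_{k_0})$ tends to $(x^*,0)$ in probability, where $x^*$ is a nonrandom global minimizer.

For $k\ge k_0$, take $\lambda_k=0$ and $\eta_k=(1-\mu)\alpha_k$, where $\alpha_k=\omega/k$. The vector $c_k=x_k-x^*+\mu v_k/(1-\mu)$ satisfies
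\[
c_{k+1}=c_k-\alpha_kg_k,\qquad |v_{k+1}|^2\le\mu|v_k|^2+(1-\mu)\alpha_k^2|g_k|^2.
\]
Let $W_k=|c_k|^2+|v_k|^2$. Since $\nabla^2f(x^*)$ is positive definite, there are $a,r,C>0$ such that $\langle\nabla f(x_k),c_k\rangle\ge a|c_k|^2-C|v_k|^2$ whenever $W_k\le r$. On that event, for large $N$ and after increasing $C$,
\[
\E[W_{k+1}\mid\mathcal{F}_k]\le(1-a\alpha_k)W_k+C\alpha_k^2 .
\]

Let $\tau$ be the first $k\ge k_0$ with $W_k>r$. Optional stopping gives
\[
\Prob(\tau\le N)\le r^{-1}\Big(\E\min(W_{k_0},r)+C\sum_{k\ge k_0}\alpha_k^2\Big)\longrightarrow0.
\]
The numbers $b_k=\E[W_k;\tau>k]-2C\omega/(ak)$ satisfy $b_{k+1}\le(1-a\omega/k)b_k$ once $a\omega\ge2$. Hence
\[
\E[W_N;\tau>N]\le\frac{2C\omega}{aN}+r\Big(\frac{k_0}{N}\Big)^{a\omega}=O(\omega/N).
\]
On $\{\tau>N\}$ we have $f(x_N)-\min f\le C'W_N$, and Markov's inequality completes the proof. \qed

\end{document}
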